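# Asymptotic Laws for Content Replication and Delivery under Time-Varying Popularity

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the order of the link capacity that a multihop network of caches needs when content popularity changes and cache updates share the links with user requests. The network is a 2D toroidal grid, with a constant fraction of each cache to spare once the library is stored. Requests arise at independent, uniformly random nodes, but the sequence of requested files is arbitrary. For every sufficiently long sequence, a convex program on replication densities gives the optimal link load up to a constant factor and an additive constant. The lower bound covers schemes that know the future and use arbitrary coding. The upper bound is attained, with no extra memory, by nearest-replica delivery and a local replacement rule that knows nothing about popularity (signalling is not charged). For Zipf popularity and fixed cache size, we find the order of the fastest change of ranking under which the static scaling laws are guaranteed to survive. This reveals a new phase transition at Zipf parameter 2.

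## I. INTRODUCTION

Multihop wireless networks scale poorly: with $N$ nodes and random destinations, link load grows as $\sqrt N$ [2]. Caching shortens the routes. Gitzenis, Paschos and Tassiulas [1] showed that optimal replication on a grid gives loads ranging from $\Theta(\sqrt N)$ to $\Theta(1)$, according to the popularity law.

These laws assume a known and constant popularity, so that the caches are filled only once. When popularity moves, replicas must move too, over the very links that caching was meant to relieve. As the key question left open, [1, Sec. VI] asks what speed of change the static laws can tolerate.

We answer it by finding the order of the optimal load for arbitrary sequences of requested files. We keep the torus and the uniformly random request origins of [1], and assume that a constant fraction of each cache is spare. After reviewing earlier work (Section II) and setting up the model (Section III), we make the following contributions.

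1) We give a convex program whose value is, within a constant factor, one plus the optimal load of any sufficiently long request sequence (Section IV).

2) We prove the lower bound against all schemes, including those with full knowledge of future requests, coded caches and network coding (Section IV-B).

3) We show that a classical local replacement rule, with hop distance as cost, matches this bound up to a constant factor and an additive constant. It stores whole files and needs no extra memory (Sections IV-C and IV-D).

4) For Zipf popularity with a changing ranking and fixed cache size, we compute the worst-case load at every speed of change, and the threshold at which the laws of [1] fail (Section V).

### A. Asymptotic Notation

The symbols $O,\Omega,\Theta,o$ have their usual meaning. Implied constants are absolute unless a dependence is stated. We write $x^+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and the entropy $\mathsf H$ is in bits.

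## II. BACKGROUND & RELATED WORK

The laws of [1] have been extended to random node placement [3] and to physical-layer cooperation [4], [5]; see [6] for a survey. These scaling laws concern a fixed popularity and a separate placement phase. The converse of [5] allows coded caches, but treats the deliveries to different users as independent messages. Changing popularity has been analyzed for specific stochastic models, for example in single caches and trees [7] and on a shared broadcast link [8].

Arbitrary request sequences are the subject of distributed paging. Awerbuch, Bartal and Fiat [9] obtain polylogarithmic competitive ratios in both communication and storage. Meyer auf der Heide, Vöcking and Westermann [10] obtain ratio $O(\log N)$ for congestion on 2D meshes. In hierarchical networks, a constant factor of extra memory does not suffice for a constant ratio [11]. In these works an adversary also chooses the origins. Even one file then gives the online Steiner tree problem, which has no constant ratio in the plane [12], although it has one for independent terminals from a known distribution [13]. We leave the files adversarial and make the origins random. This yields a constant ratio with many files competing for bounded caches.

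Our policy is the Balance rule [14], a member of the GreedyDual/Landlord family [15], with the option of not storing the fetched file. GreedyDual was studied for cooperating caches in [16]. What is new here is the network-wide guarantee.

Viewing storage as transmission along a time axis goes back to [17]. For one uncoded file with a given storage price, lower bounds follow from disjoint balls in space and time [18]. That argument does not cover coding across files, which can beat routing even in undirected networks [19]. We replace it with an entropy inequality over nested cubes, which expands the messages in their order of transmission, as in [20]. We also borrow the greedy selection of Mettu and Plaxton [21], the device of pre-sampled randomness (see, e.g., [22]), and Sekanina's ordering of a tree [23].

## III. BASIC DEFINITIONS AND THE DYNAMIC PROBLEM

### A. Grid Network and Library

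Let $N=L^2$, where $L\ge4$ is a power of two. The nodes form the torus $\mathbb Z_L^2$. As in [1], the $2N$ links between adjacent nodes are undirected and do not interfere.

The library consists of $M$ independent, uniformly random $F$-bit files $W_1,\dots,W_M$. Each node can cache $K<M$ files. Spreading one copy of the library evenly leaves each node with

$$k\triangleq K-\lceil M/N\rceil$$

spare places. We assume $k\ge1$ throughout. The spare capacity is a constant fraction when $k\ge\varepsilon K$ for a fixed $\varepsilon>0$.

### B. Requests

In slot $t=1,\dots,T$, node $v_t$ requests file $m_t$. The *trace* $m_1,\dots,m_T$ is an arbitrary fixed sequence. The *origins* $v_t$ are independent and uniform over the nodes. Any random trace independent of the origins is covered by conditioning on it. This includes drifting popularity, bursts and correlated requests.

### C. General Dynamic Replication-Delivery Problem

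A *scheme* starts, at no cost, with any $KF$-bit function of the library at each node. In slot $t$, finitely many messages are sent in sequence over links. Each is a function of the sender's cache and of what the sender has received in the slot. From the same kind of information, $v_t$ then recovers $W_{m_t}$ without error, and every node computes its new $KF$-bit cache.

The schedule, the message lengths and all the functions may depend on the whole trace, on all past and future origins, and on random bits, but not on the file contents. Thus prefetching, multicast, file splitting and coding are all allowed. Control signalling is not charged.

The *traffic* is the total message length divided by $F$. It includes all cache updates. The *load* $C$ is the expected traffic divided by $T$.

**PROBLEM 1** [DYNAMIC REPLICATION AND DELIVERY]: *Given the trace, find the infimum $C^\star$ of the load over all schemes and all $F$.*

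At one request per node per unit time, the trace lasts $T/N$. The average link then carries rate $C/2$, so some link must carry at least $C^\star/2$. We do not distinguish between loads below a constant, and so we study $1+C^\star$.

## IV. DENSITY-BASED FORMULATION

The proofs for this section are in Appendix A.

### A. Dynamic Replication Densities

Let $d_m(t)$ be the fraction of nodes that hold file $m$ in slot $t$. If the replicas are evenly spread, a request travels about $d_m^{-1/2}$ hops, and a tree reaching all replicas has about $N\sqrt{d_m}$ links. This suggests the following problem.

**PROBLEM 2** [DYNAMIC DENSITY]: *For $\kappa\ge K$, let $D(\kappa)$ be the minimum of*

$$\frac1T\left[\sum_{t=1}^T\frac1{\sqrt{d_{m_t}(t)}}+N\sum_{t=2}^T\sum_{m=1}^M\Big(\sqrt{d_m(t)}-\sqrt{d_m(t-1)}\Big)^+\right]\tag{1}$$

*subject to:*

1) *$1/N\le d_m(t)\le1$ for all $m,t$;*
2) *$\sum_m d_m(t)\le\kappa$ for all $t$.*

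Clearly $D(\kappa)\ge1$. If the densities are held constant in time, this is the Continuous Density problem of [1], up to normalization.

**LEMMA 1** [CONVEXITY AND CAPACITY SCALING]: *Problem 2 is convex in the variables $x_m(t)=\sqrt{d_m(t)}$, and*

$$D(\kappa)\le D(K)\le\sqrt{\kappa/k}\,D(\kappa).$$

### B. Lower Bound for All Schemes

Consider the space-time lattice $\mathbb Z_L^2\times\mathbb Z$, and call the last coordinate the *layer*. A *lattice code* is a finite sequence of fixed-length messages between adjacent sites. A message sent from layer $-L$ is any function of the library. Every other message is a function of those delivered earlier to its sender.

A *demand* $(m_t,y_t)$ requires site $y_t$, in a nonnegative layer, to recover $W_{m_t}$ from the messages delivered to it. Let $\nu_t$ be the smaller of $L/2$ and the $\ell_\infty$ distance from $y_t$ to the nearest other demand for the same file.

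**LEMMA 2** [NESTED CUBE BOUND]: *A lattice code that meets finitely many demands has total length at least $\frac F2\sum_t\nu_t$.*

A cut-set bound for cubes of one size accounts for one distance scale. Lemma 2 shows that the contributions of all scales add up, even under coding.

To place the requests in the lattice, we use a *clock*, that is, a sequence $0=\Lambda_0\le\Lambda_1\le\dots\le\Lambda_T$ that does not depend on the origins. Its increments act as a price for storage. Define

$$n_t(r)\triangleq\#\{s: m_s=m_t,\ |\Lambda_s-\Lambda_t|\le r\},\qquad g_t\triangleq\min\{r\ge1: n_t(r)\ge N/r^2\}.\tag{2}$$

Here $r$ is real. As $n_t(r)\ge1$, we have $g_t\le L$.

**LEMMA 3** [CLOCK BOUND]: *For every trace and every clock,*

$$\sum_t g_t\le11\big[TC^\star+KN(\Lambda_T+L)\big]+4T.$$

Taking the clock from the Lagrange multipliers of Problem 2 gives the converse.

**THEOREM 4** [DENSITY LOWER BOUND]: *For every trace,*

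$$D(100K)\le99\,C^\star+36+99\,KN^{3/2}/T.$$

### C. Replication Policy Design: Distance Credits

The following policy does not solve Problem 2 and keeps no popularity estimates. A node only needs to locate the nearest copy of the requested file. Its replacement decisions use nothing but the lengths of its own fetches.

---

**Algorithm 1** [Distance Credits]

**Initially:** Store one permanent copy of each file, at most $\lceil M/N\rceil$ per node, and translate this placement by a uniformly random vector. The $k$ spare places of each node are empty.

**On a request at node $v$ for a file $m$ that $v$ does not hold:**

1. Fetch $m$ from a nearest copy along a shortest path, breaking ties uniformly at random. Let $h$ be the number of hops.
2. Keep the fetched replica, with *credit* $h$.
3. If $v$ now has $k+1$ non-permanent replicas, subtract the smallest of their credits from all of them. Discard one replica of zero credit, possibly the new one.

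---

Let $C^\circ$ denote the load of Algorithm 1.

**THEOREM 5** [ALGORITHM 1 EFFICIENCY]: *For every trace and every $\kappa\ge K$,*

$$C^\circ=O\Big(\sqrt{\kappa/k}\;D(\kappa)+kN^{3/2}/T\Big).$$

### D. Optimality for the Average and the Worst Link

We can now state the main result.

**THEOREM 6** [LAW FOR ARBITRARY TRACES]: *For every trace of length $T\ge KN^{3/2}$,*

$$C^\star\le C^\circ=O\Big(\sqrt{K/k}\,(1+C^\star)\Big),$$

*and under Algorithm 1 every link has expected rate at most $C^\circ$. If $k\ge\varepsilon K$, then*

$$1+C^\star=\Theta\big(D(K)\big),\qquad 1+C^\circ=\Theta\big(D(K)\big),$$

*with constants that depend only on $\varepsilon$.*

The expectation includes the random translation. To balance the links in a single run as well, *restart* Algorithm 1 every $KN^{3/2}$ slots. At a restart, empty the spare places and move the permanent copies, along uniformly random shortest paths, to a fresh random translate.

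**COROLLARY 7** [WORST LINK]: *Fix the network and an infinite trace, and let $C^\star_T$ be the optimal load of its first $T$ requests. With restarts, almost surely for all large $T$, the rate of the busiest link over the first $T$ slots is $O\big(\sqrt{K/k}\,(1+C_T^\star)\big)$, restart traffic included.*

## V. ASYMPTOTIC LAWS FOR TIME-VARYING ZIPF POPULARITY

The proofs for this section are in Appendix B.

### A. Zipf Law and Coherence Time

For $\tau>0$, rank $j$ has Zipf probability $z_j=j^{-\tau}/H_\tau(M)$, where $H_\tau(n)=\sum_{j\le n}j^{-\tau}$. Let the requests be independent, with $\Pr(m_t=m)=p_m(t)$. Divide time into *epochs* of $\theta N$ slots, where $\theta N$ is a positive integer. A node thus makes $\theta$ requests per epoch on average.

The popularity is *$\theta$-coherent* if every epoch $e$ has a ranking (permutation) $\pi_e$ with $p_m(t)\le2z_{\pi_e(m)}$ throughout the epoch. Rankings in different epochs may be unrelated. The worst-case load is

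$$C(\theta)\triangleq1+\sup_{\theta\text{-coherent }p}\ \limsup_{T\to\infty}\mathbb E\,C^\star,$$

where the expectation is over the trace.

Abrupt reshuffling will not be needed for the lower bound.

**LEMMA 8** [RANK CYCLE]: *The ranks $1,\dots,M$ can be arranged on a cycle so that:*

1) *adjacent ranks differ by a factor less than 16;*
2) *for every integer $a\ge0$, any $w$ consecutive positions contain at most $2+4w2^a/M$ ranks from $[2^a,2^{a+1})$, counted with multiplicity.*

In the *rotating popularity*, each file advances one position on this cycle per epoch, and has exactly the Zipf probability of its current rank.

### B. Load at a Given Coherence Time

Define the static term and the update term

$$S\triangleq\min\Big\{\sum_j\frac{z_j}{\sqrt{d_j}}:\ \frac1N\le d_j\le1,\ \sum_jd_j\le K\Big\},\qquad U(\theta)\triangleq\sum_jz_j\min\Big\{\sqrt{\frac MK},\frac1{\sqrt{\theta z_j}}\Big\}.\tag{3}$$

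The quantity studied in [1, Sec. V] is $S-1$.

**THEOREM 9** [LOAD UNDER CHANGING RANKS]: *If $k\ge\varepsilon K$, then*

$$C(\theta)=\Theta\big(S+U(\theta)\big),$$

*with constants that depend only on $\varepsilon$ and $\tau$. Algorithm 1 attains the upper bound. The rotating popularity already forces the term $U(\theta)$.*

### C. Critical Coherence Time

**THEOREM 10** [SPEED LIMIT OF THE STATIC LAWS]: *Fix $K\ge2$ and $\tau>0$, and let $M\to\infty$ with $M\le(K-1)N$. Then Table I holds, with constants that depend on $K$ and $\tau$. Moreover:*

- *if $\tau<1$, then $C(\theta)=\Theta(S)$ for every $\theta$;*
- *if $\tau\ge1$ and $\theta=\Omega(\theta^\star)$, then $C(\theta)=\Theta(S)$;*
- *if $\tau\ge1$ and $\theta=o(\theta^\star)$, then $C(\theta)/S\to\infty$;*
- *if $\theta\le1/M$, then $C(\theta)=\Theta(\sqrt M)$.*

TABLE I. STATIC LAW, CRITICAL COHERENCE TIME, AND LOAD BELOW IT.

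| Zipf parameter | Order of $S$ | $\theta^\star$ | Order of $C(\theta)$ for $1/M\le\theta\le\theta^\star$ |
|---|---|---|---|
| $\tau<1$ | $\sqrt M$ | none | $\sqrt M$ (for all $\theta$) |
| $\tau=1$ | $\sqrt M/\log M$ | $\log M$ | $\frac{\sqrt M}{\log M}\log\frac{2\log M}{\theta}$ |
| $1<\tau<3/2$ | $M^{3/2-\tau}$ | $M^{\tau-1}$ | $\sqrt M\,(\theta M)^{1/\tau-1}$ |
| $\tau=3/2$ | $\log^{3/2}M$ | $\sqrt M/\log^{9/2}M$ | $\sqrt M\,(\theta M)^{-1/3}$ |
| $3/2<\tau<2$ | $1$ | $M^{(2-\tau)/(2\tau-2)}$ | $\sqrt M\,(\theta M)^{1/\tau-1}$ |
| $\tau=2$ | $1$ | $\log^2M$ | $\theta^{-1/2}\log(2\theta M)$ |
| $\tau>2$ | $1$ | $1$ | $\theta^{-1/2}$ |

### D. Discussion of the Laws

For $\tau<1$, uniform replication is already order-optimal, so a change of ranking does no harm. As $\tau$ grows, the static gain depends increasingly on following the ranking. The exponent of $M$ in $\theta^\star$ peaks at $\tau=3/2$, where the ranking must persist for nearly $\sqrt M$ requests per node.

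The regime $\tau>3/2$, which has bounded load in [1], splits at $\tau=2$. Below this point, bounded worst-case load needs a coherence time polynomial in the library size. Above it, the ranking may change completely after every constant number of requests per node.

By Theorem 6, these limits do not come from having to learn the popularity. Perfect prediction and coding together improve the constants at most.

## VI. CONCLUSIONS & FUTURE WORK

On a torus with uniformly random request origins and a constant fraction of spare memory, one convex program gives the order of the optimal load, plus one, for every long trace. A local online rule attains this order. For Zipf popularity, the result determines how fast the ranking can change before the static laws fail.

We have not treated nearly full memories ($M\sim KN$), irregular topologies, location-dependent popularity or the cost of locating replicas. It would be particularly interesting to know how much spatial correlation in the requests is compatible with a constant ratio.

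## APPENDIX A

We use the variables $x_m(t)=\sqrt{d_m(t)}\in[1/L,1]$ throughout.

**Proof of Lemma 1:** The functions $1/x$, $(x-x')^+$ and $x^2$ are convex. The first inequality is immediate. For the second, let $x$ be feasible for $\kappa$, and put $\tilde x=\max\{x\sqrt{k/\kappa},1/L\}$. Then $\sum_m\tilde x_m(t)^2\le k+M/N\le K$. The first sum in (1) grows by a factor of at most $\sqrt{\kappa/k}$, and the second does not grow. ∎

**Proof of Lemma 2:** Ignore the demands with $\nu_t=0$. Give each other demand the *size* $r_t$, the largest power of two not exceeding $\nu_t$. It suffices to bound the total length below by $F\sum_tr_t$.

Consider all $r\times r\times r$ cubes of sites, in every position, for $r=1,2,4,\dots,L/2$. For a cube $Q$ of side $r$, let $\mathcal A(Q)$ be the set of files with a demand of size less than $r$ in $Q$. Let $\mathcal B(Q)$ be the set of files with a demand of size at most $r$ in $Q$. A demand of size $r$ in $Q$ is the only demand for its file in $Q$. So $|\mathcal B(Q)\setminus\mathcal A(Q)|$ is the number of demands of size $r$ in $Q$.

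Let $X_1,X_2,\dots$ be the messages, and let $P_i(Q)$ be the list of those before $X_i$ that are delivered to sites of $Q$. Put

$$\delta_i(Q)=\mathsf H\big(X_i\mid P_i(Q),W_{\mathcal A(Q)}\big)-\mathsf H\big(X_i\mid P_i(Q),W_{\mathcal B(Q)}\big).$$

Say that $X_i$ *enters* $Q$ if its receiver is in $Q$ and its sender is not. We claim that

$$F\,|\mathcal B(Q)\setminus\mathcal A(Q)|=\sum_{i:\,X_i\text{ enters }Q}\delta_i(Q).\tag{4}$$

If $Q$ has no demand, both sides vanish. Otherwise $Q$ avoids layer $-L$. By induction on $i$, the list $P_i(Q)$ and the entering messages before $X_i$ then determine each other. In particular, the entering messages determine $W_{\mathcal B(Q)}$. Their mutual information with $W_{\mathcal B(Q)}$, given $W_{\mathcal A(Q)}$, is therefore the left side of (4). The chain rule expands it into the right side.

Each site lies in $r^3$ cubes of side $r$. Summing (4) over all cubes with weight $r^{-2}$ gives

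$$F\sum_tr_t=\sum_i\sum_r\frac1{r^2}\sum_{\substack{Q\text{ of side }r\\X_i\text{ enters }Q}}\delta_i(Q).\tag{5}$$

Fix $i$. Message $X_i$ enters exactly $r^2$ cubes of side $r$: those having its receiver on the face turned toward its sender. Choose $\omega_1,\omega_2$ independently and uniformly in $\{0,\dots,L/2-1\}$. Let $Q_r$ be the entered cube in which the receiver has face coordinates $(\omega_1\bmod r,\ \omega_2\bmod r)$. Then $Q_r$ is uniform among the $r^2$ cubes, and $Q_r\subset Q_{2r}$.

It follows that $P_i(Q_r)$ is part of $P_i(Q_{2r})$, and that $\mathcal B(Q_r)\subseteq\mathcal A(Q_{2r})$. Since conditioning reduces entropy, the term subtracted in $\delta_i(Q_r)$ is at least the first term of $\delta_i(Q_{2r})$. Hence $\sum_r\delta_i(Q_r)\le\mathsf H(X_i)$. Averaging over $\omega_1,\omega_2$ shows that the $i$-th term of (5) is at most the length of $X_i$. ∎

**Proof of Lemma 3:** Fix a scheme, its random bits and the origins. Assign slot $t$ to layer $\lfloor\Lambda_t\rfloor$. Site $(v,j)$ performs all the actions of node $v$ in the slots of layer $j$, if there are any, and passes the resulting cache to $(v,j+1)$. The initial caches are sent upward from layer $-L$, and the construction ends in layer $\lfloor\Lambda_T\rfloor$.

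This is a lattice code for the demands $y_t=(v_t,\lfloor\Lambda_t\rfloor)$. Its length, divided by $F$, is at most the traffic plus $KN(\Lambda_T+L)$.

Now average over the origins. Let $\rho=\lfloor g_t/4\rfloor$, and suppose $\rho\ge1$. For $\rho\le r<g_t$ we have $n_t(\rho)\le n_t(r)<N/r^2$, so $n_t(\rho)\le N/g_t^2$. The event $\nu_t<\rho$ requires another request counted in $n_t(\rho)$ to originate at $\ell_\infty$ distance less than $\rho$ from $v_t$. Its probability is at most

$$\frac N{g_t^2}\cdot\frac{(2\rho)^2}N\le\frac14.$$

Thus $\mathbb E\nu_t\ge\frac34(g_t/4-1)$, which is also true if $\rho=0$. By Lemma 2, the load $C$ of the scheme satisfies

$$TC+KN(\Lambda_T+L)\ge\frac3{32}\sum_t(g_t-4).$$

Take the infimum over schemes. ∎

**Proof of Theorem 4:** Let $\kappa=100K$, and let $V(x)$ be the bracket in (1). The point $x\equiv1/L$ satisfies the capacity constraints strictly. By convex duality, there are multipliers $\mu_t\ge0$ such that, with $\Lambda_t=\mu_1+\dots+\mu_t$,

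$$TD(\kappa)+\kappa N\Lambda_T=\min_{1/L\le x\le1}\Big[V(x)+N\sum_{t,m}\mu_tx_m(t)^2\Big].\tag{6}$$

Use this clock in (2), and put $G=\sum_tg_t$. We construct a point $x$ to bound the minimum.

For each file $m$, scan its requests in nondecreasing order of $g_s$. *Select* $s$ unless an already selected request $s'$ for $m$ has $|\Lambda_s-\Lambda_{s'}|\le3g_s$. Let $\mathcal S_m$ be the selected set. The windows $[\Lambda_s-g_s,\Lambda_s+g_s]$, $s\in\mathcal S_m$, are disjoint, and each contains at least $N/g_s^2$ requests for $m$.

Every request $t$ for $m$ in the window of $s$ has $g_t\ge\frac23g_s$. Otherwise $t$ is scanned before $s$, and some request selected before $s$, possibly $t$ itself, is within clock distance $3g_t<2g_s$ of $t$. That request would have prevented the selection of $s$. Therefore

$$\sum_m\sum_{s\in\mathcal S_m}\frac N{g_s}\le\frac32G.\tag{7}$$

Define

$$f_m(\lambda)=\max\Big\{\frac1L,\ \max_{s\in\mathcal S_m}\frac1{g_s+|\lambda-\Lambda_s|}\Big\},\qquad x_m(t)=\min_{\Lambda_{t-1}\le\lambda\le\Lambda_t}f_m(\lambda).$$

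These values lie in $[1/L,1]$. The three parts of (6) are bounded as follows.

- *Delivery.* Every request $t$ has some $s\in\mathcal S_{m_t}$ with $g_s\le g_t$ and $|\Lambda_s-\Lambda_t|\le3g_t$. So $1/f_{m_t}(\Lambda_t)\le4g_t$. As $1/f_m$ is 1-Lipschitz, $1/x_{m_t}(t)\le4g_t+\mu_t$.
- *Updates.* The values $x_m(t)$ sample $f_m$ at nondecreasing points. The total increase of a maximum of functions is at most the sum of their total increases. So the total increase of $x_m$ is at most $\sum_{s\in\mathcal S_m}1/g_s$.
- *Storage.* We have $\sum_t\mu_tx_m(t)^2\le\int_0^{\Lambda_T}f_m^2\le\Lambda_T/N+\sum_{s\in\mathcal S_m}2/g_s$.

By (7), the minimum in (6) is at most

$$4G+\tfrac92G+(M+1)\Lambda_T\le9G+KN\Lambda_T.$$

By Lemma 3, this is at most $99TC^\star+99KNL+36T+100KN\Lambda_T$. The terms in $\Lambda_T$ on the two sides of (6) cancel. ∎

**Proof of Theorem 5:** Condition on the permanent copies. Let $x$ be optimal for $D(\kappa)$, and put $V=TD(\kappa)\ge T$. Let $J$ be the traffic of Algorithm 1, which is also the total credit it issues.

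For the analysis only, we *mark* some replicas that imitate $x$. We show that the marked replicas receive most of the credit, but can spend only a smaller share of it, apart from terms controlled by $V$. Set

$$\eta=10^{-4},\qquad\beta=\sqrt{\frac{4\kappa}{3\eta k}},\qquad q=\lceil k/2\rceil.$$

*1) Active scales.* Fix nested dyadic partitions of the torus into *squares* of sides $R=1,2,4,\dots,L/2$. For a parameter $\alpha\in[1,2]$, call $(m,R)$ *active* at $t$ if $x_m(t)\ge\alpha\beta/R$. Let $a_R(t)$ be the number of files active at scale $R$. Summing a geometric series,

$$\sum_R\frac{a_R(t)}{R^2}\le\frac43\sum_m\frac{x_m(t)^2}{\beta^2}\le\eta k.\tag{8}$$

Give weight $N/R$ to each maximal time interval in which a pair $(m,R)$ is active, and let $P$ be the total weight. By (8), the intervals starting at $t=1$ have weight at most $kNL$. For the others, the ranges $[\beta/R,2\beta/R)$ are disjoint, so

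$$\int_1^2\sum_R\frac NR\,\mathbb 1\Big\{x_m(t-1)<\frac{\alpha\beta}R\le x_m(t)\Big\}\,d\alpha\le\frac N\beta\big(x_m(t)-x_m(t-1)\big)^+.$$

We may therefore fix $\alpha$ such that

$$P\le kNL+V.\tag{9}$$

For each $R$, also fix a residue class $\mathcal T_R$ of slots modulo $kNR$ such that

$$\sum_{t\in\mathcal T_R}a_R(t)\le\frac1{kNR}\sum_{t=1}^Ta_R(t).\tag{10}$$

*2) Marking.* Just before request $t$, call a square of side $R$ *clear* if its hop distance from every copy of $m_t$ is at least $R$. The maximal clear squares partition the nodes that do not hold $m_t$. If $v_t$ lies in a maximal clear square $Q$ of side $R$, the fetch length satisfies

$$R\le h\le6R.\tag{11}$$

Indeed, the parent of $Q$ (possibly the whole torus) is within $2R$ hops of a copy, and has diameter less than $4R$. If moreover $(m_t,R)$ is active, call the request a *trial of $Q$*.

Each square has a counter, initially zero, and *owns* some marked replicas located in it. A node is *full* if it has $q$ marked replicas. At the start of slot $t$, each square $Q$, of side $R$, performs two steps.

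- (a) It unmarks the replicas it owns whose pair $(m,R)$ is not active.
- (b) If $t\in\mathcal T_R$, or if its counter is at least $48a_R(t)$, it unmarks all the replicas it owns and resets its counter to zero.

Then the request is served. If it is a trial of $Q$, the counter of $Q$ increases by one. Unless $v_t$ is full, the new replica of this trial is also marked and owned by $Q$. This happens before step 3 of Algorithm 1. A discarded replica loses its mark.

A trial of $Q$ requires that $Q$ hold no copy of the file. So $Q$ owns at most one replica per file, and at most $a_R(t)$ replicas after step (a).

*3) Credit spent by marked replicas.* Let $J_0$ be the total initial credit of the replicas that get marked. All of it is accounted for in the following four ways.

- *Subtraction in step 3 of Algorithm 1.* At most $q\le(k+1)/2$ of the $k+1$ paying replicas are marked, and at most $J$ is subtracted overall. This accounts for at most $J/2$.
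- *Step (b), triggered by the counter.* The unmarked credit is at most $6Ra_R(t)$, which is at most $R/8$ times the counter. Every counted trial cost at least $R$. This accounts for at most $J/8$.
- *Step (b) with $t\in\mathcal T_R$.* There are $N/R^2$ squares of side $R$. By (10) and (8), this accounts for at most $\sum_R(6N/R)\sum_{t\in\mathcal T_R}a_R(t)\le6\eta T\le T$.
- *Step (a), or the end of the trace.* Each active interval of $(m,R)$ contributes at most $6R\cdot N/R^2$. This accounts for at most $6P$.

Hence

$$J_0\le\tfrac58J+T+6P.\tag{12}$$

*4) Unmarked fetches.* Call a square of side $R$ *crowded* at $t$ if, after steps (a) and (b), more than $R^2/48$ of its nodes are full. Let $Q$, of side $R$, be the maximal clear square of a fetch that is not marked. There are three cases.

- *$(m_t,R)$ is not active.* Then $h\le6R\le12\beta/x_{m_t}(t)$. These fetches cost at most $12\beta V$ in total.
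- *The request is a trial, $Q$ is not crowded, and $v_t$ is full.* Given the past and $Q$, the origin is uniform on $Q$. By (11), this case has conditional expected cost at most $6R/48$, while the fetch costs at least $R$. The expected total is at most $\mathbb EJ/8$.
- *$Q$ is crowded.* The origin is independent of the past. By Lemma 11 below, the expected cost per slot is at most $\sum_R6R\cdot O\big(\log(2kR)/(kR^2)\big)=O(1)$.

Together with (12), this gives

$$\mathbb EJ\le\tfrac34\mathbb EJ+12\beta V+6P+O(T).$$

By (9) and $V\ge T$, we conclude that $\mathbb EJ=O(\beta V+kNL)$. ∎

It remains to control crowding. Replicas arrive at uniform positions, but their lifetimes depend on those positions, so the survivors need not be uniformly spread. Step (b) overcomes this by confining the marks to a short run of consecutive trials.

**LEMMA 11** [CROWDED SQUARES]: *For every $t$ and $r$, the expected fraction of the squares of side $r$ that are crowded at $t$ is $O\big(\log(2kr)/(kr^2)\big)$.*

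*Proof:* A crowded square of side $r$ contains at least $qr^2/48\ge kr^2/96$ marked replicas. By (8), at most $\sum_{R\le r}(r/R)^2a_R(t)\le\eta kr^2$ of them have owners of side at most $r$. So at least $kr^2/100$ have larger owners.

Let $Q$ have side $R>r$. Let $t_R$ be the last slot of $\mathcal T_R$ not after $t$, or $1$ if there is none. Let $Y_Q$ count the trials of $Q$ in slots $t_R,\dots,t-1$. There are fewer than $kNR$ such slots, and a trial needs its origin in $Q$. Thus $\mathbb EY_Q\le kR^3$. By step (b), the replicas that $Q$ owns at $t$ come from the last $\min\{Y_Q,48a_R(t)\}$ of these trials.

We generate the origins as follows. For each such $Q$, sample in advance a sequence $\xi_{Q,1},\xi_{Q,2},\dots$ of uniform points of $Q$, all independent. In each slot, first choose the maximal clear square, or the node holding the file, in which the request falls, with probability proportional to its size. If this makes the request one of the trials counted by $Y_Q$, use the next unread point $\xi_{Q,i}$ as the origin. Otherwise use fresh randomness. Unread points are independent of the past, so the process has the correct law.

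For a *fixed* set $\mathcal X$ of squares of side $r$ and *fixed* integers $y_Q\ge0$, let $Z(\mathcal X,y)$ count the pairs $(Q,i)$ such that

$$(y_Q-48a_R(t))^+<i\le y_Q\quad\text{and}\quad\xi_{Q,i}\in\textstyle\bigcup\mathcal X.$$

This is a sum of independent indicators. By (8), its mean is at most

$$|\mathcal X|\sum_{R>r}48a_R(t)\,r^2/R^2\le48\eta kr^2|\mathcal X|.$$

Hence $\mathbb E\,2^{Z(\mathcal X,y)}\le\exp(48\eta kr^2|\mathcal X|)$. The weights

$$w(\mathcal X,y)=2^{-N/r^2}\prod_Q\frac1{(y_Q+1)(y_Q+2)}$$

sum to one, so

$$\mathbb E\sum_{\mathcal X,y}w(\mathcal X,y)\,2^{Z(\mathcal X,y)}\exp(-48\eta kr^2|\mathcal X|)\le1.$$

Keep only the term in which $y=(Y_Q)$ and $\mathcal X$ is the actual set $\mathcal X_t$ of crowded squares of side $r$. For this term, $Z\ge kr^2|\mathcal X_t|/100$. Note that $(\log2)/100-48\eta>1/500$. Taking logarithms and applying Jensen's inequality,

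$$\frac{kr^2}{500}\,\mathbb E|\mathcal X_t|\le\frac N{r^2}\log2+2\sum_{R>r}\frac N{R^2}\log(kR^3+2)=O\Big(\frac N{r^2}\log(2kr)\Big).$$

There are $N/r^2$ squares of side $r$, so the claim follows. ∎

**Proof of Theorem 6:** Algorithm 1 is a scheme, so $C^\star\le C^\circ$. For $T\ge KN^{3/2}$, Theorems 4 and 5 give

$$D(100K)=O(1+C^\star),\qquad1+C^\circ=O\big(\sqrt{K/k}\,D(100K)\big).$$

With Lemma 1, these prove all the order relations.

The law of Algorithm 1 is invariant under translations. So the $N$ horizontal links carry equal expected traffic, and so do the $N$ vertical links. Each link therefore carries at most $TC^\circ/N$ in expectation, over time $T/N$. ∎

**Proof of Corollary 7:** Let $T_0=KN^{3/2}$. A restart costs at most $ML\le T_0$. By Theorem 5, a complete block of $T_0$ slots has expected traffic $O(\sqrt{K/k})$ times its own value of $T_0D(100K)$.

An optimal density for the first $T$ slots restricts to a feasible density on each block. So these block values sum to at most $TD(100K)$, computed for the first $T$ slots. By Theorem 4, this is $O(T(1+C_T^\star))$. By translation invariance, each link receives at most a $1/N$ share of the expected traffic.

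The traffic of a link in a block is bounded. These variables are independent among the even blocks, and among the odd blocks. By the strong law of large numbers, their sum almost surely differs from its mean by $o(T)$. The last, incomplete block contributes a bounded amount, and there are finitely many links. ∎

## APPENDIX B

**Proof of Lemma 8:** Form the binary tree on $1,\dots,M$ in which $j$ has children $2j$ and $2j+1$, when these are at most $M$. The ranks in $[2^a,2^{a+1})$ have depth $a$.

List the root, and then walk around the tree depth first. At every step that starts at odd depth, list the deeper endpoint of the edge. Each vertex is listed exactly once. Since every second step lists a vertex, cyclically consecutive entries are at tree distance at most three. This proves 1).

Each subtree occupies consecutive positions. Let $\Delta=\lfloor\log_2M\rfloor$. A subtree rooted at depth $a$ has at least $\max\{1,2^{\Delta-a}-1\}\ge M/2^{a+2}$ vertices. So $w$ consecutive positions meet at most $2+4w2^a/M$ such subtrees, counted with multiplicity. This proves 2). ∎

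**Proof of Theorem 9:** Put $b=\sqrt{M/K}\in(1,L]$ and $u_j=\min\{b,(\theta z_j)^{-1/2}\}$. Write $U=U(\theta)=\sum_jz_ju_j$.

*1) Upper bound.* Let $[d_j]$ attain $S$. In each epoch, give the file of rank $j$ the value

$$x_j=\max\Big\{1/b,\ \min\big\{\sqrt{d_j},\sqrt{\theta z_j}\big\}\Big\}.$$

Then $\sum_jx_j^2\le2K$. Also $1/x_j\le d_j^{-1/2}+u_j$, so the expected delivery term per request is at most $2(S+U)$. The update term at an epoch boundary is at most

$$N\sum_j(x_j-1/b)\le N\sum_{j:\ \sqrt{\theta z_j}>1/b}\sqrt{\theta z_j}\le\theta NU.$$

Thus $\mathbb ED(2K)\le2S+3U$. Theorem 5 gives the upper bound for Algorithm 1.

For the lower bounds we use linear clocks $\Lambda_t=yt/N$, with $y>0$. Let $\bar C=\limsup_T\mathbb EC^\star$ for the popularity under consideration. If $\mathbb Eg_t\ge\bar g$ for all $t$ and $T$, then Lemma 3 gives

$$\bar g\le11(\bar C+Ky)+4.\tag{13}$$

*2) The term $S$.* Take a constant ranking. Put $\rho_j=\min\{L,(y/z_j)^{1/3}\}$ and $\Phi=\sum_jz_j\rho_j$. As $\Phi$ is continuous and bounded in $y$, we can choose $y$ with $1+\Phi=66Ky$.

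Condition on request $t$ having rank $j$, and let $r=\rho_j/2\le L/2$. The event $g_t<r$ requires $n_t(r)-1\ge\frac34N/r^2$. The mean of $n_t(r)-1$ is at most $2rNz_j/y\le N/(4r^2)$. So the event has probability at most $1/3$, and $\mathbb Eg_t\ge\Phi/3$. Then (13) gives $1+\Phi=O(1+\bar C)$.

The densities $\min\{1,\rho_j^{-2}\}$ have cost at most $1+\Phi$ in (3). Their sum is at most $M/N+\Phi/y\le67K$. Rescaling them as in Lemma 1 gives

$$S\le\sqrt{67K/k}\,(1+\Phi)=O(1+\bar C).$$

*3) The term $U$.* Take the rotating popularity. For each depth $a$ of the tree of Lemma 8, put $\hat z_a=z_{2^a}$ and $\hat u_a=u_{2^a}$. Let $\hat U=\sum_a2^a\hat z_a\hat u_a$, and let $a(j)$ be the depth of $j$. Since $z_ju_j$ is nonincreasing and $u_j\le2^{\tau/2}\hat u_{a(j)}$,

$$\hat U\le2U,\qquad\sum_jz_j\hat u_{a(j)}\ge2^{-\tau/2}U.\tag{14}$$

For a small $c\in(0,1/2]$, take $y=c^{3/2}\hat U/K$.

Fix $t$ and a depth $a$, and let $r=c\hat u_a\le L/2$. For a rank $j$ of depth $a$, let $e_j$ be the probability that $g_t<r$, given that request $t$ has rank $j$. This event needs at least $N/(2r^2)$ other requests for the same file within $w=r/(y\theta)+1$ epochs of the current one.

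Let $X_i$ count the other requests for that file in the epoch at offset $i$. The event implies $\sum_{|i|\le w}\min\{1,2r^2X_i/N\}\ge1$. In an epoch in which the file has depth $a'$, the corresponding summand has mean at most

$$\varphi_{a'}=\min\{1,\,2r^2\theta\hat z_{a'}\}.$$

By Markov's inequality, $e_j$ is at most the sum of these bounds over $|i|\le w$.

Next, count the pairs $(j,i)$ such that $j$ has depth $a$, $|i|\le w$, and the rank $i$ positions after $j$ has depth $a'$. Apply Lemma 8 around each rank of the smaller of the two depths. The count is at most

$$2^{\min\{a,a'\}}\Big(2+\frac{4(2w+1)2^{\max\{a,a'\}}}M\Big)\le14\cdot2^{\min\{a,a'\}}+\frac{8r\,2^{a+a'}}{y\theta M}.$$

Consequently,

$$2^{-a}\sum_{j:\,a(j)=a}e_j\le14\sum_{a'}\min\{1,2^{a'-a}\}\varphi_{a'}+\frac{8r}{y\theta M}\sum_{a'}2^{a'}\varphi_{a'}.\tag{15}$$

Since $r^2\theta\hat z_a\le c^2$, the first sum on the right is at most

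$$\psi(c)=\sum_{i\in\mathbb Z}\min\{1,2^{-i}\}\min\{1,2c^22^{\tau i}\}.$$

By dominated convergence, $\psi(c)\to0$ as $c\to0$.

For the second sum, use $\min\{1/\theta,r^2z\}\le rz\min\{r,(\theta z)^{-1/2}\}$ and $r\le b$. These give $\varphi_{a'}/\theta\le2r\hat z_{a'}\hat u_{a'}$. As $r^2\le c^2M/K$, the second term of (15) is at most $16r^2\hat U/(yM)\le16\sqrt c$.

With (14), we obtain

$$\mathbb Eg_t\ge\sum_jz_j\,c\,\hat u_{a(j)}(1-e_j)\ge cU\big[2^{-\tau/2}-28\psi(c)-32\sqrt c\,\big].$$

In (13), $11Ky\le22c^{3/2}U$. Choosing $c$ small enough in terms of $\tau$ gives $U=O(1+\bar C)$.

Both popularities used here are $\theta$-coherent, so $C(\theta)=\Omega(S+U)$. ∎

**Proof of Theorem 10:** Here $k\ge1$ and $K$ is fixed, so Theorem 9 applies.

Let $\sigma=\sum_jz_j^{2/3}$. Hölder's inequality gives $S\ge\sigma^{3/2}/\sqrt K$. The feasible densities $\max\{1/N,z_j^{2/3}/\sigma\}$ give $S\le\sigma^{3/2}$. Thus $S=\Theta\big(H_{2\tau/3}(M)^{3/2}/H_\tau(M)\big)$, which yields the static column of Table I, in agreement with [1].

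Next,

$$U(\theta)=\Theta\Big(\sum_j\min\big\{\sqrt M\,z_j,\sqrt{z_j/\theta}\big\}\Big).\tag{16}$$

By (3), $U(\theta)\le\sqrt{M/K}$, with equality if $\theta\le1/M$. This settles the cases $\tau<1$ and $\theta\le1/M$. Now let $1/M\le\theta\le\theta^\star$.

**Case** $\tau=1$: The two expressions in (16) cross at $j_0=\theta M/H_1(M)\le M$. If $j_0\ge1$, the terms with $j\le j_0$ sum to $\Theta(\sqrt M/\log M)$. The others sum to $(\sqrt M/H_1(M))\sum_{j_0<j\le M}1/j$. Together they give the entry of Table I. If $j_0<1$, both $U(\theta)$ and that entry are $\Theta(\sqrt M)$.

**Case** $\tau>1$: Now $z_j=\Theta(j^{-\tau})$, and we split (16) at $j_0=(\theta M)^{1/\tau}$. For large $M$ we have $\theta^\star\le M^{\tau-1}$, so $1\le j_0\le M$. The terms with $j\le j_0$ sum to $\Theta(\theta^{-1/2}H_{\tau/2}(j_0))$. The others sum to

$$O\big(\sqrt M\,j_0^{1-\tau}\big)=O\big(\theta^{-1/2}j_0^{1-\tau/2}\big),$$

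which is of no larger order. Finally, $H_{\tau/2}(j_0)$ has order $j_0^{1-\tau/2}$ for $\tau<2$, order $\log(2j_0)$ for $\tau=2$, and order $1$ for $\tau>2$. This gives the remaining expressions in the last column.

In every case, substitution gives $U(\theta^\star)=\Theta(S)$. Since $U$ is nonincreasing, $C(\theta)$ has the order of $U(\theta)$ below $\theta^\star$, and the order of $S$ above it. By (3), $U(\theta/a)\le\sqrt a\,U(\theta)$ for $a\ge1$, so $\theta=\Omega(\theta^\star)$ suffices for the static law. If $\theta=o(\theta^\star)$, the expressions just obtained and the monotonicity of $U$ give $U(\theta)/S\to\infty$. ∎
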